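# The Last-Iterate Rate of Exponential Weights in Co-coercive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study last-iterate convergence in co-coercive games with constrained actions and non-vanishing noise. We first show that projected stochastic gradient descent keeps its optimal unconstrained rate under arbitrary convex constraints. Our main result is that exponential weights behaves very differently. Its last iterate converges at a polynomial rate that is uniform over all co-coercive games of a given size, but the best exponent is doubly exponentially small in that size. For $N$ players with two actions each, it lies between $2^{-2^{O(N\log N)}}$ and $2^{-2^{\Omega(N)}}$, although the time-average exponent does not depend on $N$. A uniform polynomial rate also holds for dual averaging with any separable, strongly convex regularizer. The slow examples need no noise, work for every bounded non-summable stepsize sequence, and also apply to optimistic exponential weights.

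## I. Introduction

Agents who route traffic, divide a budget or randomize over a list of options act under constraints, and usually learn from noisy feedback. Gradient play has two standard extensions to this setting. *Projected stochastic gradient descent* (SGD) takes a gradient step and returns to the feasible set. *Dual averaging* adds up the observed gradients and plays a regularized best response to the sum. Its best-known instance is *exponential weights*.

A basic question is how quickly the actions actually played approach a Nash equilibrium (NE). Co-coercive games are a natural class in which to ask it. They need not have a potential or a unique equilibrium, yet unmodified gradient play converges in them. Without constraints, Chandak, Tamizholi and Bambos [1] obtained the first last-iterate rate under non-vanishing noise, and [3] found the optimal one. Both proofs use the fact that the noiseless residual never increases.

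Exponential weights lacks this property. An action that has long performed badly is played with tiny probability, and it can become very profitable before the player responds. In zero-sum games, this effect prevents even the optimistic variant from having any uniform last-iterate rate, already with two players and two actions [5].

We show that co-coercivity restores a uniform rate, and we determine how slow that rate is. For stepsizes of order $t^{-b}$, the worst-case mean-square equilibrium gap with $N$ two-action players is as follows.

| Dynamics | Time average | Last iterate |
|---|---|---|
| Projected SGD | $O(t^{-(1-b)})$ | $O(t^{-(1-b)})$ |
| Exponential weights | $O(t^{-(1-b)})$ | polynomial, with best exponent $2^{-2^{\widetilde\Theta(N)}}$ |

The guarantee for exponential weights needs no error bound, no uniqueness of equilibrium and no lower bound on equilibrium probabilities. To our knowledge, it is the first such rate in co-coercive games, even with exact feedback. Its proof replaces monotonicity of the residual by a Ramsey-type argument.

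### A. Related Work

Finite-time analysis of co-coercive games began with [2], where last-iterate rates require vanishing noise. When the noise variance grows affinely with the squared norm of the iterate, [1] proved a mean-square rate of $O(\log t/t^{1/3})$. This was improved to the tight rate $O(t^{-(1-b)})$, for $b>1/2$, in [3]. These results concern unconstrained play. Our Theorem 1 adapts the idea in [3] of restarting a noiseless trajectory. Recent constrained results treat convex minimization [10], or modify the dynamics by anchoring or regularization [8], [9].

For dual averaging, almost sure convergence under variational stability and time-average rates were proved in [4]. Last-iterate rates for optimistic variants are known under local second-order conditions [6], or with constants that depend on the individual game [7].

The closest negative result is [5], which identified slow forgetting as the obstruction. The first phase of our construction uses that mechanism. Long combinatorial paths have also been used to delay regularized learning in nonconcave potential games [11]. In our setting, the whole path must be compatible with co-coercivity, and most iterates are necessarily near equilibrium.

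### B. Outline and Notation

Sections II and III describe the games and the dynamics. Section IV states the results, Section V reduces them to six lemmas, and Section VI concludes. The appendices contain the proofs.

The norm $\|\cdot\|$ is Euclidean. We write $\Pi$ for the projection onto the joint action set and $\mathsf N(x)$ for its normal cone at $x$. The constant $C$ may change from line to line.

## II. Constrained Co-coercive Games

Each player $n\in\{1,\dots,N\}$ has a closed convex action set $\mathcal X_n$ and a continuously differentiable utility $u_n$. Let $\mathcal X=\prod_n\mathcal X_n$ and $v(x)=(\nabla_{x_n}u_n(x))_n$.

**Definition 1.** The game is *$\lambda$-co-coercive*, for $\lambda>0$, if
$$\langle v(x)-v(x'),x-x'\rangle\le-\lambda\|v(x)-v(x')\|^2\qquad\text{for all }x,x'\in\mathcal X.$$

In such a game, $v$ is $1/\lambda$-Lipschitz and each utility is concave in the player's own action. Hence $x^*$ is an NE exactly when $v(x^*)\in\mathsf N(x^*)$.

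**Assumption 1.** The game is $\lambda$-co-coercive and has an NE $x^*$.

We use two measures of disequilibrium:
$$\operatorname{res}(x)=\frac{\|x-\Pi(x+\lambda v(x))\|}{\lambda},\qquad \operatorname{Gap}(x)=\sup_{w\in\mathcal X}\langle v(x),w-x\rangle .$$
Without constraints, $\operatorname{res}(x)=\|v(x)\|$. The gap bounds the sum of the players' gains from unilateral deviations. When $\mathcal X$ is compact, an NE exists and the gap is Lipschitz. The projection inequality then gives $\operatorname{Gap}(x)\le(\operatorname{diam}\mathcal X+\lambda\|v(x)\|)\operatorname{res}(x)$.

**Definition 2.** A *simplex game* is one in which every $\mathcal X_n$ is a probability simplex on at least two actions. The total number of actions is denoted by $A$.

### A. Examples of Co-coercive Games

*1) Concave potential games.* If $v$ is the gradient of an $L$-smooth concave function on the ambient space, the game is $1/L$-co-coercive on any action sets.

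*2) Zero-sum interactions with congestion.* Let $v(x)=c+Sx-Px$. Here $S$ is skew-symmetric with zero diagonal blocks, and $P$ is symmetric with $P\succeq\gamma S^\top S$ for some $\gamma>0$. This game is co-coercive with $1/\lambda=2/\gamma+2\|P\|$, and in general has no potential.

## III. Learning Dynamics and Noise Model

At time $t$, each player observes its own block of $\hat v_t=v(x_t)+M_{t+1}$. We use the noise model of [1], where $\mathcal F_t$ is the history up to the choice of $x_t$.

**Assumption 2.** $\mathbb E[M_{t+1}\mid\mathcal F_t]=0$ and $\mathbb E[\|M_{t+1}\|^2\mid\mathcal F_t]\le\sigma^2(1+\|x_t\|^2)$.

Projected SGD starts at a fixed $x_0\in\mathcal X$ and follows
$$x_{t+1}=\Pi(x_t+\beta_t\hat v_t).\tag{1}$$

In a simplex game, let $h(x)=\sum_{a=1}^Ah_a(x_a)$, where each $h_a$ is continuous and $1$-strongly convex on $[0,1]$. Put $Q(y)=\arg\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$. Dual averaging maintains *scores* $y_t$ and follows
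$$y_0=0,\qquad x_t=Q(y_t),\qquad y_{t+1}=y_t+\beta_t\hat v_t.\tag{2}$$

Exponential weights is the case $h_a(s)=s\log s$, so play starts from uniform strategies. Its optimistic variant plays $x_t=Q(y_t+\beta_t\hat v_{t-1})$, with $\hat v_{-1}=0$.

## IV. Main Results

The upper bounds use the following stepsizes.

**Assumption 3.** $\beta_t=\beta(t+T_0)^{-b}$, where $\beta>0$, $T_0\ge1$, $\beta_0\le\lambda/2$ and $0\le b<1$. If $\sigma>0$, then $b>1/2$.

Our first result shows that constraints do not slow down projected SGD.

**Theorem 1.** *Under Assumptions 1–3, the iterates of (1) satisfy*
$$\mathbb E[\operatorname{res}(x_T)^2]\le C_1T^{-(1-b)}\qquad\text{for all }T\ge1.$$
*The constant $C_1$ depends only on $\lambda$, $\sigma$, $\|x_0\|$, $\|x^*\|$ and the stepsizes.*

This exponent is optimal even without constraints [3]. The next result gives a uniform rate for dual averaging.

**Theorem 2.** *Consider a simplex game with $\|v(x_0)\|\le G$. Under Assumptions 1–3, the iterates of (2) satisfy*
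$$\mathbb E[\operatorname{Gap}(x_T)^2]\le C_2\left(T^{-(1-b)/3^{K+1}}+\sigma T^{1/2-b}\right)\qquad\text{for all }T\ge1,$$
*with $K=2^{2^A}$. For exponential weights, one can take $K=A^{c_0A}$, where $c_0$ is an absolute integer constant. The constant $C_2$ depends only on $A,\lambda,G,\sigma,h$ and the stepsizes.*

The doubly exponential dependence for exponential weights cannot be avoided.

**Theorem 3.** *Fix $N\ge27$, $\lambda,G>0$, and bounded positive stepsizes with $\sum_t\beta_t=\infty$. For arbitrarily large $T$, there is a $\lambda$-co-coercive simplex game with $N$ two-action players and $\|v(x_0)\|\le G$ in which exponential weights with exact feedback satisfies*
$$\operatorname{Gap}(x_T)^2\ge T^{-a},\qquad a=2^{-2^{N/4-6}}.$$
*The same holds for optimistic exponential weights.*

As usual for a worst-case bound, the game depends on $T$. With $56$ players, the exponent is already at most $2^{-256}$.

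To combine the two theorems, fix $\lambda,G,\sigma$ and stepsizes satisfying Assumption 3. Let $a_N$ be the supremum of those $a$ for which exponential weights achieves $\mathbb E[\operatorname{Gap}(x_T)^2]=O(T^{-a})$ uniformly over admissible noise and games with $N$ two-action players. For all large $N$,
$$2^{-2^{CN\log N}}\le a_N\le2^{-2^{N/4-6}}.$$

## V. Proof Outline

### A. Projected SGD

Let $Jx$ be the unique solution $z$ of $z=\Pi(x+\lambda v(z))$, and put $\rho(x)=\|x-Jx\|/\lambda$. The map $J$ is the resolvent of a maximal monotone operator, so $I-J$ is nonexpansive [15]. Thus $\rho$ is $1/\lambda$-Lipschitz. Since $\lambda v$ is nonexpansive, we also have $\operatorname{res}\le2\rho$.

**Lemma 1.** *Suppose Assumptions 1–3 hold and $x_t$ follows (1). Let $w_s\in\mathcal X$ and $n_s\in\mathsf N(w_s)$ be $\mathcal F_s$-measurable and square integrable, and set $w_{t+1}=\Pi(w_t+\beta_tv(w_t))$ for $t\ge s$. There are random variables $\Delta_t\ge0$ such that, for $t,T\ge s$,*
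$$\rho(w_t)\le\|v(w_s)-n_s\|,\qquad\rho(x_t)\le\|v(w_s)-n_s\|+\sqrt{2\Delta_t},$$
$$\mathbb E\|x_T-w_T\|^2+\lambda\sum_{s<t<T}\beta_t\mathbb E\Delta_t\le\mathbb E\|x_s-w_s\|^2+\sum_{s\le t<T}\beta_t^2\mathbb E\|M_{t+1}\|^2.$$

We apply this lemma on successively shorter windows ending at $T$.

### B. The Upper Bound for Dual Averaging

Following [4], define the Fenchel coupling
$$\Phi(u,y)=h(u)-h(Q(y))-\langle y,u-Q(y)\rangle\ \ge\ \tfrac12\|u-Q(y)\|^2.$$
For exponential weights, it is the relative entropy of $u$ with respect to $Q(y)$. Expanding the definition gives, for $x=Q(y)$,
$$\Phi(u,y')=\Phi(u,y)+\Phi(x,y')+\langle y'-y,x-u\rangle.\tag{3}$$

**Lemma 2.** *In the setting of Theorem 2:*

*a) The sum $R=\sum_{t\ge1}\beta_t\operatorname{Gap}(x_t)^2$ satisfies $\mathbb ER\le C$.*

*b) For each $T$, there is $Z\ge0$ with $\mathbb EZ\le C\sigma T^{1/2-b}$ such that, simultaneously for all $u\in\mathcal X$ and $T/2\le s\le t\le T$,*
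$$\Phi(u,y_t)\le\Phi(u,y_s)+\operatorname{Gap}(u)\sum_{r=s}^{t-1}\beta_r+Z.$$

Since the stepsizes are nonincreasing, part (a) gives the time-average rate in the introduction.

For the last iterate, we mark the last times at which the gap lies below each of several rapidly increasing thresholds. By part (b), after each mark the trajectory can barely move away from any earlier marked point. The key fact is that such a sequence cannot keep finding new territory.

**Lemma 3.** *Let $K$ be as in Theorem 2 and let $\eta\ge0$. Suppose that scores $y^0,\dots,y^K$ and profiles $p_i=Q(y^i)$ satisfy*
$$\Phi(p_i,y^l)\le\Phi(p_i,y^j)+\eta\qquad\text{for all }i<j<l\le K.\tag{4}$$
*Then $\Phi(p_i,y^K)\le2\eta$ for some $i<K$.*

The length $K$ does not depend on $\eta$. This is what makes the rate polynomial.

### C. The Lower Bound

We make the dynamics follow an exponentially long walk on a cube. Each move amplifies the incentive of a player who is not yet able to respond.

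**Lemma 4.** *For $m\ge1$ and $d=2m+2$, there is a self-avoiding walk $c_0=0,c_1,\dots,c_L$ on $\{0,1\}^d$, with $L\ge d(2^m-1)$, in which every $4d$ consecutive moves flip every bit.*

Let $j_k$ be the bit flipped by move $k$. Add a bit $0$ that always equals zero.

*Scales.* Fix $m$ and let $H\to\infty$. Write $p\ll q$ if $p/q=O(H^{-c})$ for some $c>0$, and $p\asymp q$ if the ratio stays between positive constants. Constants may depend on $m$ and on the bound on the stepsizes.

Put $\nu_k=2^{-k/(4d)}$. Let $D_{k,j}=H^{\nu_i}$, where $i<k$ is the last earlier move that flipped $j$, and $i=0$ if there is none. Define
$$f_0=0,\qquad f_k=\prod_{1\le j\le d,\ j\ne j_k}D_{k,j}^{-1}\quad(1\le k\le L).$$
Lemma 4 gives $H^{\nu_k}\ll D_{k,j}\le H^{2\nu_k}$ for $j\ge1$. Hence, for $1\le k<L$ and $D_k:=D_{k,j_{k+1}}$,
$$\frac{f_{k+1}}{f_k}=\frac{D_k}{H^{\nu_k}}\gg1,\qquad f_{k+1}D_k\le H^{(3-d)\nu_k}\ll1,\qquad f_{k+1}^2\ll f_k.\tag{5}$$

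*Pairs of players.* Bit $j$ is represented by two players. Write their probabilities of playing the first action as one complex number,
$$x^j=x_{j,0}+\mathrm ix_{j,1}=r_je^{\mathrm i\vartheta_j}.$$
At vertex $k\in\{0,\dots,L-1\}$, set $\vartheta_j(k)=\frac\pi2c_{k,j}$ and
$$\psi_j(k)=(1-2c_{k,j})\times\begin{cases}f_{k+1},&j=j_{k+1},\\-f_k/2,&k\ge1,\ j=j_k,\\200f_k,&\text{otherwise}.\end{cases}$$
Interpolate $\vartheta(\xi)$ and $\psi(\xi)$ linearly for $\xi\in[0,L-1]$. We call the interval $[k-1,k]$ *edge $k$*.

Let $\mathcal C\subset\mathbb C^{d+1}$ consist of the points with angles $\vartheta(\xi)$, for some $\xi$, whose radii are positive and within a factor $3$ of one another. Let $\mathcal C_0$ consist of the origin and the points whose components are all equal and have angle in $[\pi/4,\pi/2]$. Define
$$\mathcal R(x)^j=e^{\mathrm i\psi_j(\xi)}x^j\quad\text{on }\mathcal C,\qquad\mathcal R(x)=x\quad\text{on }\mathcal C_0.$$

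**Lemma 5.** *For large $H$, the map $\mathcal R$ is nonexpansive on $\mathcal C\cup\mathcal C_0$.*

By Kirszbraun's theorem [14], a nonexpansive map on a subset of Euclidean space has a nonexpansive extension to the whole space. Fix such an extension. Then $W=(\mathcal R-I)/2$ satisfies Definition 1 with $\lambda=1$.

*A clock player.* One more player, with probability $z$, prepares the walk. Set
$$\gamma=1/\log H,\qquad\phi=\gamma f_1/H,\qquad\varepsilon=\phi/H,\qquad\mu=10(d+1)\phi^2,$$
and define an affine field by
$$U_{j,0}=2\phi(z-\tfrac23)-\mu x_{j,0},\qquad U_{j,1}=\phi(z-\tfrac34)-\mu x_{j,1},$$
$$U_z=\varepsilon-\phi\sum_j(2x_{j,0}+x_{j,1})-\mu z.$$
Its linear part is $S-\mu I$, with $S$ skew-symmetric and $\|S\|^2=\mu/2$. It is therefore $1$-co-coercive once $\mu\le1/2$. With $W_z=0$, the sum $V=W+U$ is $\frac12$-co-coercive.

Let $\varsigma(y)=1/(1+e^{-y})$, applied coordinatewise.

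**Lemma 6.** *Let $y_0=0$, $x_t=\varsigma(y_t)$ and $y_{t+1}=y_t+\beta_tV(x_t)$, with bounded, positive, non-summable stepsizes. For large $H$, there is a time $T\ge H^{d+1}$ at which some player has probability $o(1)$ while its component of $V$ is $\asymp\gamma f_L$. The same holds for the optimistic variant.*

## VI. Conclusion

Projected SGD and exponential weights have time-average guarantees of the same order in co-coercive games. Projected SGD passes this rate on to its last iterate. Exponential weights retains a uniform polynomial rate, but its exponent is doubly exponentially small in the number of players.

Our bounds on $\log\log(1/a_N)$ differ by a factor of order $\log N$. Closing this gap remains open, as does finding the right exponent for other regularizers and for non-polyhedral action sets.

## Appendix I. Proofs for Theorems 1, 2, 3

### A. Proof for Theorem 1

Apply Lemma 1 with $s=0$, $w_0=x^*$ and $n_0=v(x^*)$, so that $w_t=x^*$ for all $t$. Since $\sigma^2\sum_t\beta_t^2<\infty$, the discrete Grönwall inequality gives $\sup_t\mathbb E\|x_t\|^2\le C$. Hence $\mathbb E\|M_{t+1}\|^2\le C\sigma^2$.

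Write $\rho_t=(\mathbb E\rho(x_t)^2)^{1/2}$. The same application gives $\sum_{t\ge1}\beta_t\rho_t^2\le C$. Some $s\in[T/2,T]$ therefore has $\rho_s\le CT^{-(1-b)/2}$.

For any $s\in[T/2,T]$, apply Lemma 1 with $w_s=Jx_s$ and $n_s=v(w_s)+(x_s-w_s)/\lambda$. Then $\|v(w_s)-n_s\|=\rho(x_s)$. With $\ell=(T-s)\beta_T$, the right side of the last inequality in the lemma is at most $\lambda^2\rho_s^2+C\sigma^2\beta_T\ell$.

If $\ell\ge2\lambda$, then $T-s\ge4$, and $[(s+T)/2,T-1]$ contains at least $(T-s)/4$ integers. Averaging over them gives one, $t$, with
$$\rho_t\le(1+C\ell^{-1/2})\rho_s+C\sigma\sqrt{\beta_T}.$$
Replace $s$ by $t$ and repeat. Each repetition at least halves $\ell$, so there are at most $\log_2T$ repetitions. The product of the factors $1+C\ell^{-1/2}$ is bounded, because the terms $\ell^{-1/2}$ are dominated by a geometric series.

Once $\ell<2\lambda$, the bound $\rho(x_T)\le\rho(w_T)+\|x_T-w_T\|/\lambda$ gives $\rho_T\le2\rho_s+C\sigma\sqrt{\beta_T}$. Altogether,
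$$\rho_T\le CT^{-(1-b)/2}+C\sigma T^{-b/2}\log(T+1).$$
The first term dominates, since $b>1/2$ or $\sigma=0$. ∎

### B. Proof for Theorem 2

Put $\delta=T^{-(1-b)/3^{K+1}}$ and $\epsilon_i=\delta^{3^{K-i}}$ for $0\le i\le K$. Then $\epsilon_i=\epsilon_{i+1}^3$ and $\epsilon_0=T^{-(1-b)/3}$. We prove the pathwise bound
$$\operatorname{Gap}(x_T)^2\le C(\delta+R\delta+Z).\tag{6}$$
The theorem then follows from Lemma 2 by taking expectations.

If the gap exceeds $\epsilon_0$ throughout $[T/2,T]$, then $CR\ge T^{1-b}\epsilon_0^2=1/\epsilon_0\ge1/\delta$. Since the gap is bounded, (6) holds.

Otherwise, for $i<K$, let $t_i$ be the last time in $[T/2,T]$ at which the gap is at most $\epsilon_i$. Set $t_K=T$. These times are nondecreasing. For $j<K$, the gap exceeds $\epsilon_j$ on $(t_j,T]$, so
$$\sum_{r=t_j}^{T-1}\beta_r\le2\sum_{r=t_j+1}^T\beta_r\le2R/\epsilon_j^2.$$
For $i<j$, we have $\epsilon_i/\epsilon_j^2\le\delta$. Thus Lemma 2(b), with $u=x_{t_i}$, gives (4) for $y^i=y_{t_i}$ and $\eta=2R\delta+Z$.

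By Lemma 3, $\|x_{t_i}-x_T\|^2\le4\eta$ for some $i<K$. The gap is Lipschitz, so $\operatorname{Gap}(x_T)\le\delta+C\sqrt\eta$. This proves (6). ∎

### C. Proof for Theorem 3

Take $m=\lfloor(N-7)/4\rfloor\ge5$. The construction uses $2(d+1)+1=4m+7$ players, and any others receive zero utility. Writing strategies as $(x_n,1-x_n)$, define
$$u_n(x)=\frac1{2\lambda}\int_0^{x_n}V_n(s,x_{-n})\,ds.$$
Then $v_n=(V_n/(2\lambda),0)$, so the game is $\lambda$-co-coercive. The initial pairs lie in $\mathcal C_0$, so $\|v(x_0)\|=O(\phi)<G$ for large $H$.

Exponential weights is the iteration of Lemma 6 with stepsizes $\beta_t/(2\lambda)$. At the time $T$ given by that lemma,
$$C\operatorname{Gap}(x_T)\ge\gamma f_L\ge\gamma H^{-2(d-1)\nu_L}\gg H^{-2(d+1)\nu_L}\ge T^{-2\nu_L}.$$
Moreover,
$$4\nu_L\le2^{2-(2^m-1)/4}\le2^{-2^{m-3}}\le2^{-2^{N/4-6}}.$$

To make the utilities smooth, convolve $V$ with a smooth probability density of small support. Jensen's inequality shows that co-coercivity is preserved. Since $T$ is finite, the strict bounds on $\operatorname{Gap}(x_T)$ and $\|v(x_0)\|$ survive when the support is small enough. ∎

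## Appendix II. Proofs from Section V

### A. Proof for Lemma 1

Set $e_t=(w_{t+1}-w_t)/\beta_t$, $n_{t+1}=v(w_t)-e_t\in\mathsf N(w_{t+1})$ and $a_t=v(w_t)-n_t$. Monotonicity of the normal cone gives $\langle a_t-e_t,e_t\rangle\ge0$, so $\|e_t\|\le\|a_t\|$. Since $a_{t+1}=e_t+v(w_{t+1})-v(w_t)$, co-coercivity gives
$$\|a_{t+1}\|^2\le\|e_t\|^2-(2\lambda/\beta_t-1)\|v(w_{t+1})-v(w_t)\|^2.$$
Thus $\|a_t\|$ is nonincreasing.

For $x\in\mathcal X$ and $z=Jx$, the projection inequality and monotonicity yield
$$\lambda\rho(x)^2\le\langle v(z),z-x\rangle\le\langle v(x),z-x\rangle.$$
Writing $v(x)=a_t+(v(x)-v(w_t))+n_t$ and using $\langle n_t,z-w_t\rangle\le0$, we obtain
$$\lambda\rho(x)^2\le\lambda\rho(x)\big(\|a_t\|+\|v(x)-v(w_t)\|\big)+\langle n_t,w_t-x\rangle.$$
Taking $x=w_t$ and $x=x_t$ proves the first two claims, with
$$\Delta_t=\|v(x_t)-v(w_t)\|^2+\langle n_t,w_t-x_t\rangle/\lambda.$$

The projection inequality at $x_{t+1}$ also gives
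$$\|x_{t+1}-w_{t+1}\|^2+2\beta_t\langle n_{t+1},w_{t+1}-x_{t+1}\rangle\le\|x_t-w_t+\beta_t(\hat v_t-v(w_t))\|^2.$$
The conditional expectation of the right side is at most
$$\|x_t-w_t\|^2-\lambda\beta_t\|v(x_t)-v(w_t)\|^2+\beta_t^2\mathbb E[\|M_{t+1}\|^2\mid\mathcal F_t].$$
Summing and using $\beta_{t+1}\le\beta_t$ proves the last claim. ∎

### B. Proof for Lemma 2

Identity (3), with $y=y_{t+1}$ and $y'=y_t$, gives
$$\Phi(u,y_{t+1})\le\Phi(u,y_t)-\tfrac12\|x_{t+1}-x_t\|^2+\beta_t\langle\hat v_t,x_{t+1}-u\rangle.$$
Split the inner product as
$$\langle v(u),x_{t+1}-u\rangle+\langle\hat v_t-v(u),x_t-u\rangle+\langle\hat v_t-v(u),x_{t+1}-x_t\rangle.$$
Apply co-coercivity to the second term and Young's inequality to the third. Since $\beta_t\le\lambda/2$,
$$\Phi(u,y_{t+1})\le\Phi(u,y_t)+\beta_t\langle v(u),x_{t+1}-u\rangle-\tfrac{\lambda\beta_t}2\|v(x_t)-v(u)\|^2+\zeta_t(u),\tag{7}$$
where $\zeta_t(u)=\beta_t\langle M_{t+1},x_t-u\rangle+\beta_t^2\|M_{t+1}\|^2$.

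**(a)** Because $v(x^*)\in\mathsf N(x^*)$,
$$\operatorname{Gap}(x)\le C\|v(x)-v(x^*)\|+\langle v(x^*),x^*-x\rangle.$$
The last term is nonnegative and bounded. Hence
$$\operatorname{Gap}(x)^2\le C\big(\|v(x)-v(x^*)\|^2+\langle v(x^*),x^*-x\rangle\big).$$
Sum (7) with $u=x^*$ and take expectations. The claim follows from $\beta_{t+1}\le\beta_t$, $\Phi(x^*,0)\le\max h-\min h$ and $\sigma^2\sum_t\beta_t^2<\infty$.

**(b)** Let $Z$ be the maximum of $\sum_{r=s}^{t-1}\zeta_r(u)$ over the stated $u,s,t$. The inequality follows by summing (7).

Apply Doob's $L^2$ inequality to the martingales $\sum_r\beta_rM_{r+1}$ and $\sum_r\beta_r\langle M_{r+1},x_r\rangle$. Since $\mathcal X$ is bounded, this gives $\mathbb EZ\le C(\sqrt B+B)$, where $B=\sigma^2\sum_{T/2\le r<T}\beta_r^2$. Finally, $B\le C\sigma^2T^{1-2b}\le C$. ∎

### C. Proof for Lemma 3

**General regularizers.** Adding a constant to one player's scores changes neither $Q$ nor $\Phi$. Subtract from each player's scores the Lagrange multiplier of its simplex constraint. Then $p_{i,a}$ maximizes $y^i_as-h_a(s)$ over $[0,1]$, and is a nondecreasing function of $y^i_a$.

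Every sequence of $n^2+1$ real numbers has a weakly monotone subsequence of length $n+1$ [12]. Applying this once per coordinate, we find $i<j<l$ such that $y^i,y^j,y^l$ is monotone in every coordinate. Thus $\langle y^l-y^j,p_j-p_i\rangle\ge0$.

By (3) and (4), $\Phi(p_j,y^l)\le\eta$. If $l<K$, one more use of (4) gives $\Phi(p_j,y^K)\le2\eta$.

**Exponential weights.** Write relative entropy as $D(p,q)=\sum_a\delta(p_a,q_a)$, where $\delta(s,s')=s\log(s/s')-s+s'\ge0$. We will use
$$\delta(s,s'')=\delta(s,s')+\delta(s',s'')+(s'-s)\log(s''/s').\tag{8}$$

Let $q=p_K$ and $d_i=D(p_i,q)$. Suppose that $d_i>2\eta$ for every $i<K$. Keep at least $K/2^A$ of these indices that share the same set $\{a:p_{i,a}\ge q_a\}$. Call these coordinates *upper* and the others *lower*.

For retained indices $i<j$, define
$$\Gamma_a(i,j)=(p_{j,a}-p_{i,a})\log\frac{p_{j,a}}{q_a},\qquad\Gamma(i,j)=\sum_a\Gamma_a(i,j)=D(p_i,p_j)+d_j-d_i.$$
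Taking $l=K$ in (4) gives
$$D(p_i,p_j)\ge d_i/2,\qquad\Gamma(i,j)\ge d_j/2>0.\tag{9}$$

We now color the pairs $i<j$. If some lower coordinate has $\Gamma_a\ge\Gamma/(2A)$, use the color $(\mathrm I,a)$ for one such $a$.

Otherwise, the upper coordinates contribute at least $\Gamma/2$. Each of them satisfies
$$\Gamma_a\le(p_{j,a}-q_a)\log(p_{j,a}/q_a)\le2\delta(p_{j,a},q_a),$$
by concavity of the logarithm and $\delta(s,q_a)=\int_{q_a}^s\log(r/q_a)\,dr$. Hence $\Gamma\le4d_j$. There are two subcases.

- If $d_j\le d_i$, use the color $(\mathrm{II},a)$ for an upper coordinate with $\Gamma_a\ge\Gamma/(2A)$.
- If $d_j>d_i$, use the color $(\mathrm{III},a,\pm)$, where $a$ maximizes $\delta(p_{i,a},p_{j,a})$ and $\pm$ is the sign of $p_{j,a}-p_{i,a}$. Here $D(p_i,p_j)\le4d_j$.

There are at most $3A$ colors. We bound the length of an increasing path whose consecutive pairs all have the same color. Relabel its indices $0,\dots,m$, and assume $m\ge3$.

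*Color III.* Coordinate $a$ is monotone along the path. By (8), (9) and (4),
$$\frac{(m-1)d_1}{2A}\le\sum_{j=0}^{m-1}\delta(p_{j,a},p_{j+1,a})\le D(p_0,p_m)\le D(p_0,p_1)+\eta\le\tfrac92d_1.$$
Thus $m\le9A+1$.

*Color II.* Coordinate $a$ increases along the path. Put $e_j=\delta(p_{j,a},q_a)$. Concavity of the logarithm and (9) give
$$e_j-e_{j-1}\ge\tfrac12\Gamma_a(j-1,j)\ge d_j/(8A).$$
In particular, $d_j\ge e_j\ge e_1\ge d_1/(8A)$ for $j\ge1$. Summing the increments yields $md_1/(64A^2)\le e_m\le d_m\le d_1$. Thus $m\le64A^2$.

*Color I.* Write $p_{j,a}/q_a=s_j=e^{-u_j}$, so that $0<u_0<\dots<u_m$. Let $g_j=(s_{j-1}-s_j)u_j=\Gamma_a(j-1,j)/q_a$. By (9),
$$4Ag_j\ge d_j/q_a\ge\delta(s_j,1)\ge(1-s_j)^2/2.\tag{10}$$
Using (8), then (4) and $\eta\le d_2$, we obtain
$$g_2\frac{u_m-u_2}{u_2}\le\delta(s_1,s_m)\le\frac{\Gamma(1,2)+d_1}{q_a}\le2Ag_2+4Ag_1.$$
Since $u\le(1-e^{-u})(1+u)$, inequality (10) also gives
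$$g_1\le(1-s_2)u_2\le8A(1+u_2)g_2.$$
Consequently,
$$u_m\le35A^2u_2(1+u_2).\tag{11}$$

In the other direction, $s_{j-1}-s_j\le s_{j-1}(u_j-u_{j-1})$. For $j\ge3$, this and (10) give
$$u_j^2-u_{j-1}^2\ge\frac{g_j}{s_{j-1}}\ge\frac{(1-s_2)^2}{8As_2}=\frac{4\sinh^2(u_2/2)}{8A}\ge\frac{u_2^2(1+u_2)^2}{288A}.$$
The last step uses $2\sinh(u/2)\ge u+u^3/24\ge u(1+u)/6$. Summing and comparing with (11) gives $m\le CA^5$, with $C$ absolute.

Finally, we use the labeling argument of [13]. Label each retained index by the vector that lists, for every color, the length of the longest increasing path of that color ending there. If $i<j$, the entry for the color of $(i,j)$ is strictly larger at $j$. All labels are therefore distinct, so
$$K\le2^A(CA^5+1)^{3A}.$$
This contradicts $K=A^{c_0A}$ for a sufficiently large absolute $c_0$. ∎

### D. Proof for Lemma 4

Use two $m$-bit registers and two control bits. List $\{0,1\}^m$ as $w_0=0,\dots,w_{2^m-1}$, and write $\bar w$ for the complement of $w$. Round $i\in\{0,\dots,2^m-2\}$ has four phases.

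| Control bits | First register | Second register |
|---|---|---|
| 00 | $w_i\to\bar w_i$ | $w_i$ |
| 01 | $\bar w_i\to w_{i+1}$ | $w_i$ |
| 11 | $w_{i+1}$ | $w_i\to\bar w_i$ |
| 10 | $w_{i+1}$ | $\bar w_i\to w_{i+1}$ |

Each register change follows a shortest path, after which one control bit is flipped to enter the next phase.

The control bits identify the phase, and the resting register identifies the round. Hence no vertex is repeated. Each round flips every bit and has between $d$ and $2d$ moves, so any $4d$ consecutive moves contain a complete round. ∎

### E. Proof for Lemma 5

The claim is immediate if both points are in $\mathcal C_0$ or one is the origin. So let $x\in\mathcal C$ have parameter $\xi$. Let $x'\ne0$ lie in $\mathcal C_0$, or in $\mathcal C$ with parameter at most $\xi$. Denote its angles and rotations by $\vartheta'$ and $\psi'$, with $\psi'=0$ on $\mathcal C_0$.

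Write $\Delta\vartheta=\vartheta(\xi)-\vartheta'$ and $\Delta\psi=\psi(\xi)-\psi'$. Then
$$\begin{aligned}\|\mathcal Rx-\mathcal Rx'\|^2-\|x-x'\|^2&=2\sum_jr_jr_j'\big[\cos\Delta\vartheta_j-\cos(\Delta\vartheta_j+\Delta\psi_j)\big]\\&\le\sum_jr_jr_j'\big[2\Delta\psi_j\sin\Delta\vartheta_j+\Delta\psi_j^2\big].\end{aligned}$$
Rescale the products $r_jr_j'$ to weights $w_j\in[1,9]$. It suffices to prove
$$P(\xi):=\sum_jw_j(\psi_j(\xi)-\psi_j')\sin(\vartheta_j'-\vartheta_j(\xi))\ge\tfrac92\|\psi(\xi)-\psi'\|^2.\tag{12}$$

Keep $x'$ and the weights fixed. We claim that moving a distance $h$ along edge $k$ increases $P$ by at least $f_kh^2/2$. The motion starts at the parameter of $x'$ if that lies on edge $k$, and at vertex $k-1$ otherwise.

In the first case, only bit $j_k$ contributes. Its contribution is at least $(f_kh/2)\sin(\pi h/2)\ge f_kh^2/2$.

In the second case, consider a bit $j\ne j_k$. Its angle stays at an endpoint of $[0,\pi/2]$. For large $H$, its rotation $\psi_j$ changes by at least $100f_kh$ in the direction of the other endpoint. These bits therefore increase $P$ by at least $100f_kh\Lambda$, where
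$$\Lambda=\sum_{j\ne j_k}|\sin(\vartheta_j'-\vartheta_j(k))|.$$
Reflect bit $j_k$, if necessary, so that its angle increases from zero. Its term in $P$ is
$$w_{j_k}\big(\psi'_{j_k}-f_k+f_kh/2\big)\sin\big(\pi h/2-\vartheta'_{j_k}\big).\tag{13}$$
There are two possibilities.

- Suppose $x'$ lies on edge $k-1$, at distance $h'$ from its end. Then $\vartheta'_{j_k}=0$, $\psi'_{j_k}\ge f_k(1-2h')$ and $\Lambda\ge h'$. Term (13) changes from zero to at least $f_kh^2/2-9\pi f_khh'$.
- Suppose $x'$ lies on an earlier edge or in $\mathcal C_0$. Then $|\psi'_{j_k}|\le f_k$, so (13) changes by at most $33f_kh$ in absolute value. Two disjoint cube edges are separated by a bit that is constant on both, and $\mathcal C_0$ is separated from the walk by bit $0$. Hence $\Lambda\ge1/\sqrt2$.

The claim follows in both cases.

Let $h_k$ be the length traversed on edge $k$ on the way to $\xi$. If $x'\in\mathcal C$, we have shown that $P(\xi)\ge\frac12\sum_kf_kh_k^2$. On the other hand, $\|\psi(\xi)-\psi'\|^2=O(\sum_kf_{k+1}^2h_k^2)$.

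If $x'\in\mathcal C_0$, start from vertex $0$. The first bound then gains $P(0)\ge f_1/\sqrt2$, and the second gains $O(f_1^2)$. In either case, (12) follows from (5) and $f_1\to0$. ∎

### F. Proof for Lemma 6

Measure elapsed time by $\sum_{r<t}\beta_r$, and let $\tau$ be $\varepsilon$ times the elapsed time. A *rate* is a one-step increment divided by $\beta_t$. A quantity is *negligible* if it is $O(H^{-c})$ for every $c$.

Since $W$ is $1$-Lipschitz, its formula on $\mathcal C$ holds with negligible error at points negligibly close to $\mathcal C$. We only follow the dynamics for $\tau=O(1)$, so these errors have negligible total effect on the scores. The terms containing $\mu$ contribute $O(\mu/\varepsilon)=o(1)$ to each score.

**Step 1: All pair scores fall.** For $\tau\le0.1$, the clock score satisfies $y_z\le\tau$, so $z\le0.53$. Hence $U_{j,0}<U_{j,1}\le-\phi/5$.

By induction, the pairs remain in $\mathcal C_0$, where $W=0$. At the end of this step, all pair scores are $\asymp-H$.

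The pair probabilities decay exponentially at rate $\asymp\phi$. They lower $y_z$ by a total amount $\kappa$, with $0\le\kappa\le C$. All but $o(1)$ of this decrease occurs while $\tau\le H^{-1/2}$.

**Step 2: The clock releases the first vertex.** Define
$$I(\tau)=\int_0^\tau\big(\varsigma(s-\kappa)-\tfrac23\big)\,ds.$$
This function is strictly convex, decreases on $[0,\log2]$, and tends to infinity. It has a unique positive zero $\tau^*$. Since $\kappa$ is bounded, $\tau^*\asymp1$ and $I'(\tau^*)\asymp1$.

Continue until $y_{j_1,1}$ reaches $-\log^2H$ or $\tau$ reaches $\tau^*+1$. Let $\Sigma$ be the sum of $\beta_tx_{j_1,0}$ over the rounds since Step 1 ended. We claim that throughout this period
$$\begin{aligned}y_{j,0}&=2\phi\sum_{r<t}\beta_r(z_r-\tfrac23)+o(1),\\ y_{j,1}&=\tfrac12y_{j,0}-\tfrac{H\tau}{12}+\mathbf 1_{\{j=j_1\}}\tfrac{\sin f_1}2\,\Sigma+o(1),\\ y_z&=\tau-\kappa+o(1).\end{aligned}\tag{14}$$

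To verify this inductively, suppose the errors have so far been at most $0.1$. Then all $x_{j,1}$ have been negligible, and the $x_{j,0}$ have been within a factor $3$ of one another. The pairs were therefore negligibly close to the part of $\mathcal C$ with $\xi=0$. There, the only nonzero components of $W$ are
$$W_{j_1,1}=\tfrac{\sin f_1}2x_{j_1,0},\qquad W_{j_1,0}=O(f_1^2)x_{j_1,0}.$$
The first two lines of (14) and the stopping rule give $\Sigma=O(H/f_1)$. Beyond the $o(1)$ effects already noted, the errors in these two lines are thus $O(f_1^2\Sigma)=O(f_1H)=o(1)$. The error in the third line is $O(\phi\Sigma)=O(\gamma)=o(1)$. This closes the induction.

It follows that $y_{j,0}=2H(I(\tau)+o(1))$. While $\tau$ stays a fixed distance below $\tau^*$, the sum $\Sigma$ is negligible, so we cannot stop. We also cannot pass $\tau^*$ by a fixed amount, since this would force $\Sigma\asymp1/\varepsilon$. Thus we stop at $\tau=\tau^*+o(1)$, with $y_{j_1,1}=-\log^2H+O(1)$.

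Near $\tau^*$, each $y_{j,0}$ increases at rate $\asymp\phi$. Up to a negligible term, therefore,
$$\phi\Sigma\asymp\log(1+e^{y_{j,0}}).$$
Since $\phi\Sigma=o(1)$, these scores are negative. At the stopping time, (14) now gives $\Sigma\asymp H/f_1$. Hence all $x_{j,0}$ are $\asymp\gamma$ and agree up to a factor $1+o(1)$. Also, $y_{j,1}\asymp-H$ for $j\ne j_1$.

**Step 3: The dynamics follow the walk.** Let
$$E_j=\log(1+e^{y_{j,0}})+\log(1+e^{y_{j,1}}),$$
and let $E\asymp\gamma$ be the value of $E_0$ at the end of Step 2. Before move $k$, call player $(j,1-c_{k-1,j})$ the *idle* player of pair $j$. We prove by induction that, for each $1\le k\le L$, the dynamics reach a state in which:

1. $E_j=(1+o(1))E$ for every $j$;
2. the idle score of pair $j_k$ is $-\log^2H+O(1)$;
3. the idle score of every other pair $j$ is $\asymp-D_{k,j}$.

Step 2 proves this for $k=1$. Suppose it holds for some $k<L$. Continue until an idle score outside pair $j_k$ reaches $-\log^2H$, or some $E_j/E$ leaves $[0.9,1.1]$.

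Until then, $x_{j,0}+x_{j,1}=(1+o(1))E_j$. The radii are thus $\asymp\gamma$ and within a factor $3$ of one another, and the pairs are negligibly close to edge $k$ of $\mathcal C$. The field $U$ has size $O(\phi)\ll\gamma f_k$.

In pair $j_k$, the initially idle score minus its partner's score increases at rate $\asymp\gamma f_k$. After time $O(\log^2H/(\gamma f_k))$, this pair has permanently passed the midpoint of the edge. By then, the idle score of pair $j_{k+1}$ has changed by only
$$O\big((f_{k+1}/f_k)\log^2H\big)\ll D_k.$$
From then on, that score increases at rate $\asymp\gamma f_{k+1}$. Unless we stop earlier, it reaches the threshold after a total time
$$\asymp\frac{D_k}{\gamma f_{k+1}}=\frac{H^{\nu_k}}{\gamma f_k}.\tag{15}$$

No other stopping condition can occur within this time. The remaining idle scores move at rate $O(\gamma f_k)$, and so change by $O(H^{\nu_k})\ll D_{k,j}$.

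To control $E_j$, note that its gradient with respect to the two scores is $x^j$ and that its Hessian is bounded. On $\mathcal C$,
$$\langle W^j,x^j\rangle=\tfrac12(\cos\psi_j-1)r_j^2.$$
Thus $E_j$ changes at rate $O(f_{k+1}^2+\phi)$. By (5) and (15), its total change is
$$O\big(f_{k+1}D_k/\gamma+H^{\nu_k-1}\big)=o(E).$$

At the stopping time, the score difference in pair $j_k$ is $\asymp H^{\nu_k}$, and its larger score is $\log\gamma+O(1)$. Its newly idle score is therefore $\asymp-H^{\nu_k}=-D_{k+1,j_k}$. This proves the three properties for $k+1$. The duration (15) is $o(1/\varepsilon)$, so $\tau$ remains bounded.

For $k=L$, the pairs are negligibly close to vertex $L-1$ of $\mathcal C$. The idle player of pair $j_L$ has probability $o(1)$, and its component of $V$ is $\asymp\gamma f_L$. The elapsed time is $\asymp1/\varepsilon=H^{d+1}/\gamma$. Since the stepsizes are bounded, $T\ge H^{d+1}$ for large $H$.

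**The optimistic variant.** The scores used for play differ from $y_t$ by $\beta_tV(x_{t-1})$. In Step 1, this preserves the equality of the pairs and the ordering $x_{j,0}\le x_{j,1}$. In all steps, it changes each probability by a factor $1+o(1)$, which does not affect the estimates of the scores.

In Step 3, the played pair differs from the gradient of $E_j$ by $O(f_{k+1})$. This adds $O(f_{k+1}^2)$ to the rate of change of $E_j$, which the bound above already allows. The same conclusion follows. ∎
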